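# The Price of Top-Down Training in Large Margin Hierarchical Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Dekel, Keshet and Singer (2004) observed that their globally trained classifier, Hieron, outperforms the greedy method, which trains a separate classifier at each vertex of the label tree. We determine the worst-case size of this advantage when the local classifiers are arbitrary. We work under Hieron's margin assumption, in unbounded dimension, with labels at the $k$ leaves of a complete tree of depth $D\ge2$ and a bound $\Lambda\ge200k$ on the squared norm of the separator. The minimax cumulative tree-induced error of the greedy method is $\Theta(\Lambda D^2\log k)$, against $\Theta(\Lambda D)$ for Hieron. The same factor $D\log k$ separates greedy from unrestricted batch learning, given at least $\Lambda D\log k$ examples.

More generally, we find the minimax error up to absolute constants when each local classifier sees labels to any given number of levels below it, and is trained either on its own subtree or on all examples. With full labels, training on subtrees costs a factor $\Theta(D)$ online but only a constant factor in the batch setting. The lower bounds hold for every base learner. The matching algorithms are not computationally efficient.

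## 1. Introduction

When labels are arranged in a tree, a popular way to classify is to walk down from the root. A web page is first assigned to *Sports*, then to *Curling*, and so on. Each step is taken by a local classifier, which we call a *router*. In the standard construction, a router is trained on the examples that belong under its vertex, each labeled by the appropriate child (Koller & Sahami, 1997).

Dekel et al. (2004) proposed a global alternative, Hieron. On a tree of depth $D$, if the data satisfy a margin condition with a separator of squared norm $\Lambda$, its cumulative tree-induced error is at most $2\Lambda D$. Their paper closes with an experiment in which Hieron beats the top-down construction, which they call *greedy*. This leaves open whether better routers could close the gap. We show that in the worst case they cannot, and we determine how much of the gap must remain.

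Earlier analyses of top-down methods concern particular routers or noisy labels. Cesa-Bianchi et al. (2006) bound the regret of linear node classifiers when the labels are themselves generated from the top down. Babbar et al. (2013) give generalization bounds for kernel routers. Daniely et al. (2012) show that trees of halfspaces are strictly less expressive than multiclass linear predictors, although the two have the same sample complexity up to logarithmic factors. Beygelzimer et al. (2009) show that the tree reduction is inconsistent under label noise. Rawal and Vishwanath (2026) study minimax rates for noisy local decisions with hyperbolic representations. In our setting there is no noise and a router may compute any function, so any loss is due to the data that the router receives.

Two things are withheld from a greedy router: the fine part of each label, and the examples outside its subtree. We vary them separately. A router with *lookahead* $g$ sees labels down to $g$ levels below itself. Under the *subtree protocol* it receives the examples of its own subtree, and under the *level protocol* it receives all examples. For $g=1$ these correspond to the "classifier per parent node" and "classifier per level" schemes surveyed by Silla and Freitas (2011). Table 1 gives our results.

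*Table 1. Minimax rates for separable data on the complete $b$-ary tree of depth $D$, with leaf labels, unbounded dimension and $\Lambda\ge200b^D$. Here $d=D-g$ and $Q=d^2\log_2b$. An entry $X$ means cumulative error $\Theta(\Lambda X)$ online, and expected error $\Theta(\min\{D,\Lambda X/m\})$ from $m$ examples.*

| Learner | Online | Batch |
|---|---|---|
| Unrestricted | $D$ | $D$ |
| Level protocol | $D+(D/g)\,Q$ | $D+Q$ |
| Subtree protocol | $D^2+d\,Q$ | $D+(D/g)\,Q$ |

The greedy method is the last row with $g=1$. For $D\ge2$ it loses a factor $D\log k$, where $k=b^D$.

A logarithmic loss at a single router is to be expected from results on maxima of linear functions (Csikós et al., 2019; Attias & Kontorovich, 2024). The main point of our lower bound is that one separator can inflict this loss on $\Omega(D)$ routers at once. This holds even in the batch setting, where their training sets overlap and an example aimed at one router may inform the others.

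Our upper bounds use a weighted majority (Littlestone & Warmuth, 1994) of Hieron-like hypotheses that split by guessing missing feedback, a device of Auer and Long (1999). To obtain tight rates, we treat the visible and hidden parts of a label separately and let routers at different levels reproduce each other's updates.

Sec. 2 defines the protocols. Sec. 3 and Sec. 4 give the online and batch algorithms, and Sec. 5 proves the matching lower bounds.

## 2. Problem Setting

Let $\mathcal T$ be a rooted tree whose leaves all have depth $D\ge1$, and let $\gamma$ be its path metric. The *height* of a vertex is $D$ minus its depth. We write $\mathcal T_v$ for the subtree rooted at $v$, and $y[h]$ for the ancestor of height $h$ of a leaf $y$. Logarithms are to base 2.

Instances lie in the unit ball of $\ell_2$, and labels are leaves. A weight vector $\mathbf w$ has one block $\mathbf w^v\in\ell_2$ for each non-root vertex, with $\|\mathbf w\|^2=\sum_v\|\mathbf w^v\|^2$. Let $\phi(v,\mathbf x)$ have $\mathbf x$ in the blocks on the path from the root to $v$, and zero elsewhere. The *score* of $v$ is $\mathbf w\cdot\phi(v,\mathbf x)$. An example $(\mathbf x,y)$ is *consistent* with $\boldsymbol\omega$ if it satisfies the margin condition of Dekel et al. (2004),

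$$\boldsymbol\omega\cdot\phi(y,\mathbf x)-\boldsymbol\omega\cdot\phi(v,\mathbf x)\ \ge\ \sqrt{\gamma(y,v)}\qquad\text{for every vertex }v.\tag{1}$$

We assume that all examples are consistent with one unknown $\boldsymbol\omega$ with $\|\boldsymbol\omega\|^2\le\Lambda$. Taking $v$ to be the parent of $y$ in Eq. (1) gives $\|\boldsymbol\omega^y\|\ge1$. Thus $\Lambda$ is at least the number of labels that occur. The condition on $\Lambda$ in Table 1 is therefore within a constant factor of what is forced when every leaf occurs.

A *top-down learner* has a router at each internal vertex, which maps an instance to a child of that vertex. The prediction is the leaf reached by following the routers from the root. An example $(\mathbf x,y)$ is *misrouted at* $v$ if $y\in\mathcal T_v$ and the router at $v$ does not send $\mathbf x$ toward $y$. The error $\gamma(y,\hat y)$ is twice the largest height at which the example is misrouted, or zero if there is no such height.

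Fix $g\in\{1,\dots,D\}$. For a router of height $H$, the *visible label* of $y$ is $y[(H-g)_+]$, where $(t)_+=\max\{t,0\}$.

- Under the **level protocol**, the router at $v$ receives every training instance with its visible label.
- Under the **subtree protocol**, it receives only those with $y\in\mathcal T_v$.

A router's decision is an arbitrary function of the list it has received, the current instance, and a random seed shared by all routers. In particular, it does not learn from merely being queried. All routers know $\mathcal T$ and $\Lambda$.

In the online setting, each example is distributed after the prediction for it is made. Let $M_{\rm sub}$ and $M_{\rm lev}$ be the minimax expected cumulative errors under the two protocols, the maximum being over finite sequences that satisfy our assumption.

In the batch setting, $m\ge1$ examples are drawn independently from a distribution that satisfies the assumption. Let $E_{\rm sub}$ and $E_{\rm lev}$ be the minimax expected errors on a fresh example.

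We write $M_{\rm all}$ and $E_{\rm all}$ for the corresponding values for unrestricted learners, which see all the data and may predict any vertex. Throughout, $b\ge2$ is an integer, $d=D-g$ and $Q=d^2\log b$.

## 3. Online Algorithms

In this section and the next, every vertex has at most $b$ children.

A router cannot perform the Hieron update without knowing the leaf $y$, so it keeps several hypotheses. A *committee on* $\mathcal T_a$ is a finite list of weight vectors, supported on the proper descendants of $a$, with positive masses. At a vertex $v\in\mathcal T_a$, each member finds its highest-scoring leaf of $\mathcal T_v$ and votes for the child of $v$ leading to it. The committee chooses the child with the most mass. Ties are broken by a fixed order.

Let $\boldsymbol\omega|_a$ be the restriction of $\boldsymbol\omega$ to the proper descendants of $a$. We call the committee *$\kappa$-sound* if some member $\mathbf w$ has mass $\mu$ with

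$$\log(1/\mu)\ \le\ \kappa\left(\|\boldsymbol\omega|_a\|^2-\|\mathbf w-\boldsymbol\omega|_a\|^2\right).\tag{2}$$

The *trivial* committee, consisting of the zero vector with mass 1, is $\kappa$-sound for all $\kappa$. Mistakes are handled as follows.

> **Algorithm 1: Correction at a vertex $v$ of height $H$**
>
> **Input:** a committee, an instance $\mathbf x$, and $u=y[h]$ for some $0\le h<H$. Set $\delta=\sqrt{H/2}$.
>
> For each member $\mathbf w$, of mass $\mu$, whose vote at $v$ does not lead to $u$:
>
> - Let $\hat y$ be its highest-scoring leaf of $\mathcal T_v$, and set $\boldsymbol\alpha=\phi(u,\mathbf x)-\phi(\hat y[h],\mathbf x)$.
> - Replace $\mathbf w$ by $\mathbf w+\frac{\delta}{2H}\boldsymbol\alpha$, with mass $\mu/4$.
> - If $h\ge1$, then for each leaf $z$ of $\mathcal T_u$ also add $\mathbf w+\frac{\delta}{2h}\boldsymbol\beta_z$, with mass $\mu/(4b^h)$, where $\boldsymbol\beta_z=\phi(z,\mathbf x)-\phi(\hat y,\mathbf x)-\boldsymbol\alpha$.

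**Lemma 1.** *Suppose that a committee misroutes at $v$ an example consistent with $\boldsymbol\omega$. Then Algorithm 1 multiplies the total mass by at most $3/4$. It preserves $\kappa$-soundness whenever $\kappa\ge8+4h^2\log b/H$.*

*Proof.* The members that voted incorrectly hold at least half of the mass, and the algorithm at least halves their mass. This proves the first claim.

Let $\mathbf w$ satisfy Eq. (2). If it voted correctly, it is kept. Otherwise $\gamma(y,\hat y)=2H$, and Eq. (1) together with the choice of $\hat y$ gives

$$(\boldsymbol\omega|_a-\mathbf w)\cdot(\boldsymbol\alpha+\boldsymbol\beta_y)\ \ge\ \sqrt{2H}=2\delta .$$

Hence one of $\boldsymbol\alpha,\boldsymbol\beta_y$ has inner product at least $\delta$ with $\boldsymbol\omega|_a-\mathbf w$. Counting blocks shows that $\|\boldsymbol\alpha\|^2\le2H$ and $\|\boldsymbol\beta_y\|^2\le2h$. For any vector $\mathbf s$ with $\|\mathbf s\|^2\le L$ and $(\boldsymbol\omega|_a-\mathbf w)\cdot\mathbf s\ge\delta$, expanding the square gives

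$$\|\mathbf w+(\delta/L)\mathbf s-\boldsymbol\omega|_a\|^2\ \le\ \|\mathbf w-\boldsymbol\omega|_a\|^2-\delta^2/L .$$

If the large inner product belongs to $\boldsymbol\alpha$, the corresponding new member raises the left side of Eq. (2) by 2 and the right side by at least $\kappa/4$. If it belongs to $\boldsymbol\beta_y$, then $h\ge1$, and the member with $z=y$ raises the left side by $2+h\log b$ and the right side by at least $\kappa H/(4h)$. In both cases Eq. (2) continues to hold. □

We apply the lemma to several levels at once. A *band with top $H$* is a set of at most $\lceil H/2\rceil$ consecutive heights, the largest being $H$. Define

$$F(H)=H+(H-g)_+^2\log b,\qquad \kappa_H=8F(H)/H .$$

Every height in the band exceeds $H/2$. A correction in the band with $h\le(H-g)_+$ therefore preserves $\kappa_H$-soundness.

By Eq. (2), a $\kappa_H$-sound committee on $\mathcal T_a$ has total mass at least $2^{-\kappa_H\|\boldsymbol\omega|_a\|^2}$. If that mass is at most $(3/4)^{N_a}$, then $N_a\le3\kappa_H\|\boldsymbol\omega|_a\|^2$. Summing over the vertices $a$ of height $H$, whose subtrees are disjoint, we obtain

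$$2H\sum_aN_a\ \le\ 48\,\Lambda F(H).\tag{3}$$

A band *fails* on an example if the example is misrouted at some height in the band. When the heights $1,\dots,D$ are partitioned into bands, the error on an example is at most the sum of $2H$ over the tops $H$ of the failing bands. We use three partitions, each built from height $D$ downward.

**Lemma 2.** *The sum of $F(H)$ over the tops of the bands is at most*

1. *$D^2+dQ$, if all bands have size 1;*
2. *$2(D+Q)$, if the band with top $H$ has size $\lceil H/2\rceil$;*
3. *$6(D+DQ/g)$, if it has size $\min\{g,\lceil H/2\rceil\}$.*

*Proof.* The first bound is immediate. The second follows from $F(D)=D+Q$ and $F(\lfloor H/2\rfloor)\le F(H)/2$.

In the third partition, at most $D/g$ bands have size $g$. The remaining bands come last and their tops decrease by halving, so they contribute at most $2F(D)$. The total is at most $3(D/g)(D+Q)$. Finally, $D^2/g=D+Dd/g\le D+DQ/g$. □

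The third partition has a useful property. For a band with top $H$, the height $h=(H-g)_+$ lies strictly below the band, and every router in the band can compute $y[h]$ from its visible label.

**Theorem 1.** *If every vertex has at most $b$ children, then for all $\Lambda$ and $g$,*

$$M_{\rm sub}\le48\,\Lambda\,(D^2+dQ),\qquad M_{\rm lev}\le288\,\Lambda\,(D+DQ/g).$$

*Proof.* Under the subtree protocol, use the first partition. The router at a vertex $a$ of height $H$ starts with the trivial committee on $\mathcal T_a$. It corrects this committee, with $h=(H-g)_+$, on each received example that the committee misroutes at $a$.

Under the level protocol, use the third partition. For each vertex $a$ at the top $H$ of a band, all routers of that band in $\mathcal T_a$ use the same committee on $\mathcal T_a$, initially trivial. When the band fails on an example with $y\in\mathcal T_a$, the committee is corrected once, with $h=(H-g)_+$, at the highest misrouting vertex of the band. Each of these routers knows $(\mathbf x,y[h])$ for every past example, so each can maintain its own copy of the committee.

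In both cases a band fails exactly as often as its committees are corrected. The bounds follow from Lemma 1, Eq. (3) and Lemma 2. □

## 4. Batch Learning and Generalization

In the batch setting a router can revisit its data, and so it can replay the training of any router that knows less than it does. Under the level protocol it can replay its ancestors. Under the subtree protocol it can replay its descendants, provided that they use only labels visible to it. Starting from the replayed result avoids paying twice for the same progress.

**Level protocol.** Use the second partition. For each vertex $a$ at the top of a band, start with the trivial committee on $\mathcal T_a$ and go through the heights $H'$ of the band in decreasing order. While some training example with $y\in\mathcal T_a$ is misrouted at $y[H']$, correct the committee there on the first such example, with $h=(H'-g)_+$. The routers of height $H'$ in $\mathcal T_a$ use the committee as it stands when this loop ends. They can compute it because the earlier loops use labels no finer than theirs.

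**Subtree protocol.** Use the third partition, with $h=(H-g)_+$ throughout the band with top $H$. We build a committee on $\mathcal T_v$ for each vertex $v$ of the band, in order of increasing height.

At the lowest height, start with the trivial committee. Higher up, start with the *product* of the children's committees. A member of the product is a sum of one member from each child's committee, and its mass is the product of their masses. Then, while some training example is misrouted at $v$, correct the committee on the first such example. The router at $v$ uses the result, which depends only on the pairs $(\mathbf x,y[h])$ with $y\in\mathcal T_v$.

**Theorem 2.** *If every vertex has at most $b$ children, then for all $\Lambda$, $g$ and $m$,*

$$E_{\rm lev}\le\frac{96\,\Lambda\,(D+Q)}{m+1},\qquad E_{\rm sub}\le\frac{288\,\Lambda\,(D+DQ/g)}{m+1}.$$

*Proof.* We first check that products preserve soundness. Let $\mathbf w=\sum_u\mathbf w_u$, where $u$ ranges over the children of $v$ and $\mathbf w_u$ is supported on the proper descendants of $u$. These supports are disjoint, so

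$$\|\boldsymbol\omega|_v\|^2-\|\mathbf w-\boldsymbol\omega|_v\|^2=\sum_u\left(\|\boldsymbol\omega|_u\|^2-\|\mathbf w_u-\boldsymbol\omega|_u\|^2\right).$$

Both sides of Eq. (2) are thus additive under products, while total masses multiply.

It follows that in either construction, each committee of a band with top $H$ is $\kappa_H$-sound and has mass at most $(3/4)^N$, where $N$ counts all corrections that went into it. Hence the loops terminate. By Eq. (3), the band makes at most $24\Lambda F(H)/H$ corrections on any sample.

We finish with the leave-one-out argument for stable compression schemes (Vapnik, 1998; Bousquet et al., 2020). Run the construction on $m+1$ independent examples, and suppose that example $i$ triggers no correction in a given band. Deleting it changes neither the first misrouted example at any step nor the point at which any loop ends. The routers of the band are therefore unchanged, and they route example $i$ correctly.

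Averaging over $i$, the band trained on $m$ examples fails on a fresh example with probability at most $24\Lambda F(H)/(H(m+1))$. Multiply by $2H$, sum over the bands, and apply Lemma 2. □

## 5. Lower Bounds

Assume now that every internal vertex has at least $b$ children and that $\Lambda\ge200b^D$. We put $c=\sqrt{2D}$, so that a score gap of $c$ always suffices for Eq. (1). We will use the inequality $D^2\le\frac98 2^D$.

An *exam* of length $N$ consists of a random $\boldsymbol\omega$ with $\|\boldsymbol\omega\|^2\le\Lambda$ and $N$ random examples consistent with it, called *tests*. Each test is addressed to a fixed ancestor of its label, of height at least $D/2$. We also require one fixed example that is consistent with every possible $\boldsymbol\omega$.

A router's *view* of a test is what the protocol gives it for that example, possibly nothing. An exam is *online-hard* if, for every test, the addressed router misroutes it with probability at least $1/8$, whatever function of the instance and of its views of the earlier tests it uses. The exam is *batch-hard* if this holds with its views of all the other tests.

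**Lemma 3.** *An online-hard exam implies $M\ge ND/8$ for the protocol in question. A batch-hard exam implies $E\ge\frac D{32}\min\{1,N/m\}$.*

*Proof.* Misrouting at the addressed vertex causes error at least $D$. Presenting the tests in order gives the first bound on average over the exam, and hence for some realization.

For the second, give each test probability $\varepsilon=1/\max\{N,2m\}$ and give the remaining probability to the fixed example. A given test index is absent from the sample with probability at least $1-m\varepsilon\ge1/2$, independently of the exam. In that event, the router's list is determined by the sampled indices and its views of the other tests. The expected error is thus at least $N\varepsilon D/16$. □

Both of our exams address vertices $v_1,\dots,v_q$ on one path from the root, with heights $H_1<\dots<H_q$. For each $j$ we fix a *rival* leaf $\rho_j$ whose path leaves this path at $v_j$. Given a length $\ell$, the *tail* of a leaf $z$ is $\tau(z)=\{z[0],\dots,z[\ell-1]\}$.

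### Hiding a leaf

Suppose that $\lambda=d\log b\ge64$, and set

$$h=\lceil d/2\rceil,\qquad\ell=\lceil h/2\rceil,\qquad r=\lfloor\lambda/8\rfloor,\qquad n=\lfloor\Lambda\ell/(48D)\rfloor .$$

Fix a vertex $u$ of height $h$. Let $v_1,\dots,v_q$ be ancestors of $u$ with $H_1\ge g+h$, to be specified later. Then $H_1\ge D/2$ and $q\le d\le\lambda$. Put $K=q2^r+1$. Since $\lambda\ge64$,

$$K\le2\lambda\,2^{\lambda/8}\le2^{\lambda/4}=b^{d/4}.$$

The vertex $u$ has at least $b^{h-\ell+1}\ge b^{d/4}$ descendants of height $\ell-1$. We may therefore choose a set $U$ of $K$ leaves of $\mathcal T_u$ with disjoint tails.

Take orthonormal vectors $\mathbf e_1,\dots,\mathbf e_n$, $\mathbf f_1,\dots,\mathbf f_q$, and $\mathbf p_z$ for $z\in U$. Given secret leaves $z_1,\dots,z_n\in U$, define

$$\boldsymbol\omega^v=\sqrt3\,c\left(\frac2\ell\sum_{i:\,v\in\tau(z_i)}\mathbf e_i\;+\;2\sqrt K\sum_{z\in U:\,z=v}\mathbf p_z\;+\;3\sum_{j:\,\rho_j=v}\mathbf f_j\right).$$

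Its squared norm is

$$6D\left(4n/\ell+4K^2+9q\right)\ \le\ \Lambda/2+24Db^{D/2}+54D^2\ \le\ \Lambda/2+87b^D\ \le\ \Lambda .$$

For $A\subseteq U$, consider the instance

$$\mathbf x(i,j,A)=\frac1{\sqrt3}\Big(\mathbf e_i+\frac1{\sqrt K}\sum_{z\in U\setminus A}\mathbf p_z+\mathbf f_j\Big),$$

which has norm at most 1. The rival $\rho_j$ has score $3c$. The leaf $z_i$ has score $2c$ if $z_i\in A$, and $4c$ otherwise. Every other vertex has score at most $2c$. Eq. (1) therefore holds with label $\rho_j$ if $z_i\in A$, and with label $z_i$ otherwise. The fixed example is $(\mathbf f_1/\sqrt3,\rho_1)$.

Thus we can ask the router at $v_j$ whether $z_i\in A$, for any set $A$. We must choose the sets so that the questions put to one router do not reveal $z_i$ to another. To this end we give each router its own set of decoys.

Independently for each $i$, draw a uniformly random ordered partition

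$$U=\{z_i\}\cup L_1\cup\dots\cup L_q,\qquad|L_j|=2^r,$$

and independent uniformly random subsets $B_{j,s}\subseteq U$ for $1\le j\le q$ and $1\le s\le r$. Test $(i,j,s)$ is addressed to $v_j$ and has the instance

$$\mathbf x\big(i,\ j,\ B_{j,s}\setminus(L_1\cup\dots\cup L_{j-1})\big).$$

Since $n\ge\Lambda d/(384D)$ and $r\ge\lambda/16$, the number $N=nqr$ of tests satisfies

$$ND\ \ge\ \Lambda\,q\,Q/6144 .\tag{4}$$

**Lemma 4.** *Fix a test $(i,j,s)$, and suppose that we are told the following:*

- *(a) all tests with first index other than $i$, with their labels;*
- *(b) the instances of all tests $(i,j',s')$ with $j'\le j$;*
- *(c) for each $s'\ne s$, whether test $(i,j,s')$ has label $\rho_j$;*
- *(d) for each $j'>j$ and each $s'$, whether test $(i,j',s')$ has label $\rho_{j'}$, and its instance if it does not.*

*Then any guess of whether test $(i,j,s)$ has label $\rho_j$ is wrong with probability at least $1/8$.*

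*Proof.* Item (a) is independent of the choices made for $i$, so we ignore it. Write $z=z_i$ and $Z=L_j\cup\{z\}$. Let $G$ consist of:

- the sets $L_{j'}$ for $j'\ne j$, which determine $Z$;
- the sets $B_{j',s'}$ for $j'\le j$, except $B_{j,s}$;
- the bits $\mathbf 1[z\in B_{j,s'}]$ for $s'\ne s$;
- the sets $B_{j',s'}\setminus Z$ and the bits $\mathbf 1[z\in B_{j',s'}]$ for $j'>j$.

Items (b)–(d) are determined by $G$ and $B_{j,s}$. For (d), note that when $j'>j$ and $z\notin B_{j',s'}$, the set used in the test is disjoint from $Z$.

Given the first item of $G$, the leaf $z$ is uniform on $Z$. Given the whole partition, the second and fourth items are independent, and their distributions do not depend on which element of $Z$ is $z$. Hence, given $G$, the leaf $z$ is uniform on the set $Z'$ of elements of $Z$ that agree with the $r-1$ bits in the third item. The set $B_{j,s}$ is independent of $(G,z)$.

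Suppose that $\nu=|Z'|\ge2$, and let $J=|B_{j,s}\cap Z'|$. Given $G$, the variable $J$ is binomial with parameters $\nu$ and $1/2$. A guess based on $G$ and $B_{j,s}$ then errs with probability at least

$$\mathbb E\,\frac{\min\{J,\nu-J\}}{\nu}\ \ge\ \mathbb E\,\frac{J(\nu-J)}{\nu(\nu-1)}\ =\ \frac14 .$$

Finally, given the partition, each element of $L_j$ belongs to $Z'$ independently with probability $2^{1-r}$. Thus $\Pr[\nu=1]=(1-2^{1-r})^{2^r}\le e^{-2}<1/2$. □

### Hiding a direction

The second exam works even when labels are fully visible. It exploits one-sided feedback, in the spirit of apple tasting (Helmbold et al., 2000).

Now let $\ell=\lceil D/2\rceil$ and $n=\lfloor\Lambda/96\rfloor$. Fix a leaf $z$ and ancestors $v_1,\dots,v_q$ of it with $H_1\ge\ell$. Take orthonormal vectors $\mathbf f_0,\dots,\mathbf f_q$, and $\mathbf e_{i,0},\dots,\mathbf e_{i,q}$ for $1\le i\le n$. Draw independent uniform permutations $\pi_i$ of $\{0,\dots,q\}$, and set

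$$\boldsymbol\omega^v=\sqrt3\,c\left(-\frac2\ell\,\mathbf 1[v\in\tau(z)]\sum_{i=1}^n\mathbf e_{i,\pi_i(0)}\;+\;2\cdot\mathbf 1[v=z]\,\mathbf f_0\;+\sum_{j:\,\rho_j=v}\mathbf f_j\right).$$

Its squared norm is $6D(4n/\ell+4+q)\le48n+30D^2\le\Lambda$. The fixed example is again $(\mathbf f_1/\sqrt3,\rho_1)$.

For $1\le j\le q$, test $(i,j)$ is addressed to $v_j$ and is decided by an independent fair coin.

- On heads, the instance is $(\mathbf e_{i,\pi_i(0)}+\mathbf f_0+\mathbf f_j)/\sqrt3$. The rival $\rho_j$ has score $c$ and no other score is positive, so the label is $\rho_j$.
- On tails, it is $(\mathbf e_{i,\pi_i(j)}+\mathbf f_0+\mathbf f_j)/\sqrt3$. The only nonzero scores are $2c$ at $z$ and $c$ at $\rho_j$, so the label is $z$.

This exam has $nq\ge\Lambda q/192$ tests.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. Suppose that every internal vertex has at least $b$ children and that $\Lambda\ge200b^D$. Then, for all $g$ and $m$, each online entry $X$ of Table 1 satisfies $M\ge c_0\Lambda X$, and each batch entry $X$ satisfies $E\ge c_0\min\{D,\Lambda X/m\}$.*

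*Proof.* It suffices to treat each term of each entry separately.

*The term $D$.* Use the second exam with $q=1$ and $v_1$ the root. The label of each test is uniform on $\{z,\rho_1\}$, independently of its instance and of the other tests. As $\gamma(z,\rho_1)=2D$, any prediction has expected error at least $D$. The proof of Lemma 3 then gives the claim for unrestricted learners, and hence for both protocols.

*The term $D^2$ in $M_{\rm sub}$.* Use the second exam with all heights from $\ell$ to $D$, so that $q\ge D/2$. Order the tests by decreasing $j$.

Consider test $(i,j)$. Condition on the choices made for the other values of $i$, and on the coins and the values $\pi_i(j')$ for $j'>j$. Since $\rho_{j'}\notin\mathcal T_{v_j}$ for $j'>j$, this determines the views of all earlier tests at $v_j$. Under this conditioning, $\pi_i(0)$ and $\pi_i(j)$ have the same distribution. The instance is therefore independent of its coin, and the exam is online-hard.

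*The terms involving $Q$.* If $d\log b<64$, then $d$, $Q$ and $D/g=1+d/g$ are bounded by absolute constants, so these terms are absorbed by $D$. Otherwise we use the first exam. Under the subtree protocol, the router at $v_j$ has the following views of the tests $(i,j',s')$.

- A test with label $z_i$ shows its instance and the ancestor of $u$ at height $H_j-g\ge h$. This vertex does not depend on $z_i$.
- A test with label $\rho_j$ shows its instance and a fixed vertex.
- A test with label $\rho_{j'}$, where $j'>j$, shows nothing.
- A test with label $\rho_{j'}$, where $H_{j'}\le H_j-g$, shows its instance and the same vertex as in the first case.

Consequently, the information in Lemma 4 determines the views of all tests with $j'\ge j$. If the heights are at least $g$ apart, it also determines the views of those with $j'<j$. In both statements we exclude the test being answered. We now choose the heights for each of the four cases.

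1. *Subtree protocol, online.* Take all heights from $g+h$ to $D$, so that $q\ge d/2$, and order the tests by decreasing $j$. Earlier tests have $j'\ge j$, so the exam is online-hard.

2. *Subtree protocol, batch.* Take those of the heights $D,D-g,D-2g,\dots$ that are at least $g+h$. The exam is batch-hard, and
$$q=1+\lfloor(d-h)/g\rfloor\ \ge\ \max\{1,\ d/(2g)\}\ \ge\ D/(3g).$$

3. *Level protocol, online.* Take the heights of case 2 and order the tests by increasing $j$. When $v_j$ is addressed, all earlier labels lie in $\mathcal T_{v_j}$, so its views are the same under both protocols. The exam is online-hard.

4. *Level protocol, batch.* Take $q=1$ and let $v_1$ be the root, whose views are the same under both protocols. The exam is batch-hard.

In each case, Eq. (4) and Lemma 3 give the required term. □

No error exceeds $2D$, and the upper bounds for unrestricted learners follow from those for the level protocol with $g=D$. Combining the three theorems, we obtain the following.

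**Corollary 1.** *On the complete $b$-ary tree with $k=b^D$ leaves and $\Lambda\ge200k$, every entry of Table 1 is tight up to absolute constants. In particular, if $D\ge2$, $g=1$ and $m\ge\Lambda D\log k$, then*

$$\frac{M_{\rm sub}}{M_{\rm all}},\quad\frac{M_{\rm lev}}{M_{\rm all}},\quad\frac{E_{\rm sub}}{E_{\rm all}}\ =\ \Theta(D\log k),\qquad\qquad\frac{E_{\rm lev}}{E_{\rm all}}=\Theta(\log k).$$

We close by returning to the comparison of Hieron with the greedy method. Under the conditions of Corollary 1, Hieron's online bound is optimal up to a constant, and no choice of base learner removes the factor $D\log k$ lost by greedy training.

Dekel et al. (2004) pointed to local decisions as the weakness of the greedy method, since one wrong turn spoils the prediction. For unrestricted routers and separable data, the worst-case batch loss is avoided altogether if each example keeps its full label. With $g=D$, routers trained only on their own subtrees match the best global learner up to a constant. By Table 1, this remains true for all sample sizes exactly when the number $d$ of levels hidden from the root is $O(\sqrt{D/\log b})$. We do not know the corresponding rates for irregular trees or for data that violate Eq. (1).
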